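\documentclass[aps,prl,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\AId}{\mathrm{AI}^{\dagger}}
\newcommand{\AIId}{\mathrm{AII}^{\dagger}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{Gaussian eigenvalue densities in classes \texorpdfstring{$\AId$, A, and $\AIId$}{AI-dagger, A, and AII-dagger} are Calogero scattering states: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


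\begin{abstract}
Xiao, Chen, and Ryu found that the joint eigenvalue densities of Gaussian complex symmetric, complex, and complex self-dual matrices are scattering states of the Calogero model, multiplied by a power of the Vandermonde determinant.
We give a short, self-contained proof for all three classes and every matrix size.
In the first two classes, expanding the Gram determinant of the eigenvectors splits the density into $N!$ pieces.
One integration by parts closes a first-order system for these pieces, and an ordinary differential equation determines them.
The self-dual density is obtained from the alternating sum of the Ginibre pieces.
We also prove that the three scattering states exist and are unique, for pairwise distinct momenta.
The proof uses no higher integrals of motion, Dunkl operators, orbital integrals, or Baker--Akhiezer functions.
\end{abstract}

\maketitle

\emph{Introduction.---}
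The bulk spectral statistics of a non-Hermitian random matrix depend on how it behaves under transposition~\cite{Hamazaki2020}.
The basic examples are unconstrained complex matrices (class A), complex symmetric matrices (class $\AId$), and complex self-dual matrices (class $\AIId$).
For Gaussian entries, the eigenvalue density in class A goes back to Ginibre~\cite{Ginibre1965}.
The other two were determined only recently, by Xiao, Chen, and Ryu~\cite{XCR}, who expressed all three through scattering states of the rational Calogero model~\cite{Calogero1971}.
Their formula has since been applied to spacing ratios~\cite{Kawabata2026} and compared with results on parametric correlations~\cite{Fyodorov2026}.

The proof in Ref.~\cite{XCR}, the only one we know, rests on complete integrability.
It derives $N$ differential equations, of orders $1,\ldots,N$, and matches them with the Calogero integrals by means of Dunkl operators and a rigidity lemma.
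Elliptic regularity and a theorem on the dimension of the solution space then give an expansion in $N!$ scattering channels, of which Schur's inequality leaves one.
The channels are constructed separately, from a Baker--Akhiezer formula in class $\AIId$ and from contour shifts and a saddle point in a noncompact orbital integral in class $\AId$.

In this Letter, we prove the theorem from first-order equations.
The terms of the Gram determinant of the eigenvectors, averaged at fixed eigenvalues, satisfy a closed system that follows from first-order perturbation theory.
On a ray, this system is an ordinary differential equation with just one sufficiently decaying solution.
That solution gives the density and constructs the scattering state at the same time.
Class $\AIId$ reduces to class A, with the determinant replaced by a permanent.

Several ingredients come from earlier work.
From Ref.~\cite{XCR} we keep three ideas: Gaussian integration by parts, Schur's inequality as the boundary condition, and the use of reality to remove an antiholomorphic factor.
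The closest precedent for our splitting is Ref.~\cite{IZ2026}, which shows that the terms of $\det U/\det U$, averaged in the compact Itzykson--Zuber integral, solve the Dunkl eigenvalue equations.
Our first-order system is the rational Knizhnik--Zamolodchikov (KZ) system.
That sums and alternating sums of its solutions are Calogero eigenfunctions is due to Matsuo, Cherednik, and Felder and Veselov~\cite{Matsuo1992,Cherednik1994,Felder1994}.
Its restriction to rays has been used to study the Dunkl kernel~\cite{deJeu1993,Roesler2002,Resurgence2026}, and we solve it by a standard Levinson-type argument~\cite{Eastham1989}.
For self-dual matrices we use Van Loan's reduction~\cite{VanLoan1984} in the way that Householder reduction is used for Hermitian ensembles~\cite{Trotter1984,Dumitriu2002}.
Everything we need from these works is proved below.

\emph{Ensembles and main result.---}
In classes A and $\AId$, $H$ is an $N\times N$ complex matrix, with $H=H^{\mathrm T}$ in the latter, and we set $\kappa=1$.
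In class $\AIId$, $H$ is $2N\times2N$ with $H=JH^{\mathrm T}J^{-1}$, $J=I_N\otimes\im\sigma_y$, and we set $\kappa=2$.
The law of $H$ is proportional to $\e^{-\Tr(H^\dagger H)/\kappa}\dd H$.
Its $N$ distinct eigenvalues, listed in uniformly random order, form the vector $\bm z$.
The case $N=1$ is trivial, so let $N\ge2$.

Write $x_{ij}=x_i-x_j$, $\Delta(\bm x)=\prod_{i<j}x_{ij}$, $d(\bm x)=\min_{i<j}|x_{ij}|$, and $\Omega=\{\bm x\in\C^N:\Delta(\bm x)\ne0\}$.
The letter $C$ denotes constants that depend only on $N$.
The Calogero Hamiltonian is
\begin{equation}
\mathcal H_k=-\sum_i\partial_{x_i}^2+\sum_{i<j}\frac{2k(k-1)}{x_{ij}^2}.
\label{eq:H}
\end{equation}
Its eigenfunctions can be multivalued, so we first fix a domain.
Throughout, $\bm y=-\im\bm p$, and the plane wave is $\e^{\im\bm p\cdot\bm x}=\e^{-\bm x\cdot\bm y}$.
For $\sigma\in S_N$, put
\begin{equation}
a_\sigma(\bm x,\bm y)=\sum_ix_i\,(y_i-y_{\sigma(i)}).
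\end{equation}
Let $\D\subset\Omega^2$ be the open set where $\re a_\sigma>0$ for all $\sigma\neq\id$.
There the plane wave is smaller than all its permuted versions.
Because
\begin{equation}
\re a_\sigma(\bm z,\bar{\bm z})=\tfrac12\sum_i|z_i-z_{\sigma(i)}|^2,
\label{eq:slice}
\end{equation}
$\D$ contains $(\bm z,\bar{\bm z})$ for every $\bm z\in\Omega$.
It is connected, since $\Omega$ is connected and the fiber over $\bm x$ is a convex set containing $\bar{\bm x}$.
Its closure $\overline\D$ in $\Omega^2$ is given by $\re a_\sigma\ge0$, as one sees by adding $\epsilon\bar{\bm x}$ to $\bm y$.
Thus $\overline\D$ includes all real positions and momenta $\bm x,\bm p\in\Omega$.

By an \emph{asymptotically free scattering state} we mean a function $\Psi(\bm x,\bm p)$, holomorphic for $(\bm x,\bm y)\in\D$, such that
\begin{equation}
\mathcal H_k\Psi=\Bigl(\sum_ip_i^2\Bigr)\Psi,
\qquad
\lim_{d(\bm x)\to\infty}\e^{-\im\bm p\cdot\bm x}\Psi=1,
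\label{eq:def}
\end{equation}
the limit being taken within $\D$ at each fixed $\bm p$.

\textbf{Theorem.}
Let $\beta=1,2,4$ for $\mathcal C=\AId$, A, $\AIId$, and let $k=\beta/2$.

(i) $\mathcal H_k$ has exactly one asymptotically free scattering state $\Psi_k$.
It extends continuously to $\overline\D$, where
\begin{equation}
|\e^{-\im\bm p\cdot\bm x}\Psi_k-1|\le\frac{C}{d(\bm x)d(\bm p)}
\quad\text{if }d(\bm x)d(\bm p)\ge C,
\label{eq:free}
\end{equation}
and it also solves the eigenvalue equation at real $\bm x,\bm p\in\Omega$.

(ii) For a constant $Z_{N,\beta}$, the joint eigenvalue density is
\begin{equation}
\rho^{\mathcal C}(\bm z)=Z_{N,\beta}^{-1}\,|\Delta(\bm z)|^\beta\,\Psi_k(\bm z,\im\bar{\bm z}),
\qquad\bm z\in\Omega.
\label{eq:main}
\end{equation}

Equation~\eqref{eq:main} is the result of Ref.~\cite{XCR}.
Part (i) shows that its right side is well defined and is the continuation of the scattering state on the real line.
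The momenta have to be distinct: already at $N=2$, $\Psi_2$ has a pole at $p_1=p_2$.
The End Matter relates $\Psi_k$ to the explicit formulas of Ref.~\cite{XCR} and plays no part in the proof.

\emph{First-order equations for the density.---}
We begin with classes $\AId$ and A, so $k=1/2$ or $1$.
Off a null set the spectrum is simple, and $H\mapsto\bm z$ is locally a holomorphic submersion.
Hence $\bm z$ has a density $\rho$.
Let $S$ be the matrix whose columns are the right eigenvectors $r_1,\ldots,r_N$, and let $G=S^\dagger S$, so that $G_{jl}=r_j^\dagger r_l$.
The normalized terms of $\det G$,
\begin{equation}
m_\sigma=\frac{\sgn\sigma}{\det G}\prod_lG_{\sigma(l)l},
\qquad\sum_\sigma m_\sigma=1,
\end{equation}
do not change when an eigenvector is rescaled.
They split the density as
\begin{equation}
\rho=|\Delta|^\beta\sum_\sigma u_\sigma,
\qquad
u_\sigma(\bm z)=\frac{\rho(\bm z)}{|\Delta(\bm z)|^{\beta}}\,\E[m_\sigma\mid\bm z].
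\label{eq:split}
\end{equation}
To bound them, note that the spectral projector $P_l=\prod_{j\ne l}(H-z_j)/z_{lj}$ is $r_l$ times the $l$th row of $S^{-1}$.
Hadamard's inequality for $\det S^{-1}$ therefore gives
\begin{equation}
|m_\sigma|\le\frac{\prod_l|r_l|^2}{\det G}\le\prod_l\|P_l\|^2
\le\frac{(2\|H\|)^{2N(N-1)}}{|\Delta(\bm z)|^{4}}.
\label{eq:bound}
\end{equation}
In particular, $u_\sigma$ is well defined and locally integrable on $\Omega$.

With $s_{ij}$ the transposition of $i$ and $j$, the KZ system at coupling $k$ is
\begin{equation}
\partial_{x_i}u_\sigma=-y_{\sigma(i)}u_\sigma+k\sum_{j\ne i}\frac{u_{\sigma s_{ij}}}{x_{ij}}.
\label{eq:KZ}
\end{equation}

\textbf{Lemma 1.}
The functions \eqref{eq:split} satisfy Eq.~\eqref{eq:KZ} as distributions on $\Omega$, with $\bm x=\bm z$, $\bm y=\bar{\bm z}$, and $\partial_{x_i}$ the Wirtinger derivative $\partial_{z_i}$.

\emph{Proof.}
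Let $\nabla_{bc}$ be the holomorphic derivative on the matrix space defined by
\begin{equation}
\nabla_{bc}H_{jl}=k\,\delta_{bj}\delta_{cl}+(1-k)\,\delta_{bl}\delta_{cj},
\label{eq:nabla}
\end{equation}
and put $\Div Y=\sum_{b,c}\nabla_{bc}Y_{bc}$.
This is the usual holomorphic divergence of $Y$ in class A, and of $(Y+Y^{\mathrm T})/2$ in class $\AId$.
In both classes $\nabla_{bc}\Tr H^\dagger H=\bar H_{bc}$, so
\begin{equation}
\E[\Tr H^\dagger Y]=\E[\Div Y]
\label{eq:ibp}
\end{equation}
whenever $Y(H)$ is smooth and $Y$, $\Div Y$ grow at most polynomially.
Fix $i$, $\sigma$, and $f\in C_c^\infty(\Omega)$, and choose
\begin{equation}
Y=f(\bm z)\,n\,r_ir_{\sigma(i)}^\dagger,
\qquad
n=\frac{\sgn\sigma}{\det G}\prod_{l\ne i}G_{\sigma(l)l}.
\end{equation}
This field, too, is independent of the scaling of the eigenvectors.
Since $r_j^\dagger H^\dagger=\bar z_jr_j^\dagger$,
\begin{equation}
\Tr H^\dagger Y=\bar z_{\sigma(i)}\,f\,m_\sigma.
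\label{eq:lhs}
\end{equation}

We compute $\Div Y$ at a matrix $S_0ZS_0^{-1}$, where $Z$ is diagonal with distinct entries.
In class $\AId$, $S_0^{\mathrm T}S_0$ is diagonal and invertible, and we normalize it to $I$.
Use the coordinates $W$ given by $H=S_0(Z+W)S_0^{-1}$.
Then $W$ ranges over the same class as $H$.
A linear change of coordinates preserves the divergence, so we may read Eq.~\eqref{eq:nabla} with $W$ in place of $H$, and replace $Y$ by
\begin{equation}
(S_0^{-1}YS_0)_{bc}=f\,n\,(S_0^{-1}r_i)_b\,(r_{\sigma(i)}^\dagger S_0)_c .
\label{eq:Y}
\end{equation}
At $W=0$, the last two factors equal $\delta_{bi}$ and $G_{\sigma(i)c}$.
Choose the eigenvectors holomorphic in $W$, with $(S_0^{-1}r_l)_l=1$.
Then $\nabla$ annihilates $r_l^\dagger$ and $\overline{\det S}$, and at $W=0$ perturbation theory gives
\begin{equation}
\dd z_l=\dd W_{ll},\quad
\dd r_l=\sum_{j\ne l}\frac{\dd W_{jl}}{z_{lj}}\,r_j,\quad
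\dd\det S=0 .
\label{eq:pert}
\end{equation}
The product rule for Eq.~\eqref{eq:Y} calls for three derivatives, all read off from Eqs.~\eqref{eq:nabla} and \eqref{eq:pert}:
\begin{align*}
\nabla_{ic}f&=\delta_{ci}\,\partial_{z_i}f,\\
\sum_b\nabla_{bc}(S_0^{-1}r_i)_b&=\delta_{ci}\sum_{j\ne i}\frac{k}{z_{ij}},\\
\nabla_{ic}r_j&=-\delta_{cj}\,\frac{k}{z_{ij}}\,r_i\qquad(j\ne i).
\end{align*}
By the last line, $G_{\sigma(i)j}\nabla_{ij}n$ is $m_\sigma$ with $G_{\sigma(i)i}G_{\sigma(j)j}$ replaced by $-kG_{\sigma(i)j}G_{\sigma(j)i}/z_{ij}$.
That is exactly $k\,m_{\sigma s_{ij}}/z_{ij}$.
Hence
\begin{equation}
\Div Y=m_\sigma\partial_{z_i}f+kf\sum_{j\ne i}\frac{m_\sigma+m_{\sigma s_{ij}}}{z_{ij}}.
\label{eq:rhs}
\end{equation}

Averaged over the $N!$ labelings of the spectrum, $Y$ is a smooth function of $H$ that vanishes near degenerate matrices.
The bounds \eqref{eq:bound} allow us to use it in Eq.~\eqref{eq:ibp}.
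Since $\partial_{z_i}\log|\Delta|^\beta=k\sum_{j\ne i}z_{ij}^{-1}$, equating the means of Eqs.~\eqref{eq:lhs} and \eqref{eq:rhs} gives Eq.~\eqref{eq:KZ} tested against $|\Delta|^\beta f$.
\eop

\emph{Solution along rays.---}
On vectors $v=(v_\sigma)\in\C^{N!}$, define $(Av)_\sigma=a_\sigma(\bm x,\bm y)v_\sigma$ and $(Lv)_\sigma=\sum_{i<j}v_{\sigma s_{ij}}$.
Let $e_{\id}$ be the basis vector of the identity permutation.
Along a ray, the KZ system will reduce to
\begin{equation}
v'(t)=\Bigl(A+\frac{kL}{t}\Bigr)v(t),\qquad t>0.
\label{eq:ode}
\end{equation}

\textbf{Lemma 2.}
(a) There is a continuous, nowhere vanishing $V:\overline\D\to\C^{N!}$, holomorphic on $\D$, such that $t\mapsto V(\sqrt t\,\bm x,\sqrt t\,\bm y)$ solves Eq.~\eqref{eq:ode} and
\begin{equation}
|V-e_{\id}|\le C/d\quad\text{if }d:=d(\bm x)d(\bm y)\ge C.
\label{eq:V}
\end{equation}
(b) For $(\bm x,\bm y)\in\D$, every solution with $\int_1^\infty|v|\e^{-\epsilon t}\dd t<\infty$ for all $\epsilon>0$ is a multiple of this one.

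\emph{Proof.}
(a) If $\tau=\sigma s_{ij}$, then $a_\tau-a_\sigma=x_{ij}(y_{\sigma(i)}-y_{\sigma(j)})$ has modulus at least $d$.
Set $B_{\sigma\tau}=k/(a_\tau-a_\sigma)$ for such pairs and $B_{\sigma\tau}=0$ otherwise.
Then $BA-AB=kL$ and $\|B\|\le C/d$.
For $t\ge t_0$, with $t_0$ a large multiple of $1/d$, the substitution $v=(1+B/t)w$ turns Eq.~\eqref{eq:ode} into $w'=(A+R)w$, where
\begin{equation*}
R(t)=t^{-2}(1+B/t)^{-1}(1+kL)B,\qquad\|R(t)\|\le\frac{C}{t^2d}.
\end{equation*}
Since $Ae_{\id}=0$, it suffices to solve
\begin{equation}
w(t)=e_{\id}-\int_t^\infty\e^{-(s-t)A}R(s)\,w(s)\,\dd s .
\end{equation}
On $\overline\D$ we have $\|\e^{-(s-t)A}\|\le1$, so the right side is a contraction on bounded continuous functions on $[t_0,\infty)$.
Its unique fixed point gives a solution with $|v(t)-e_{\id}|\le C/(td)$.
The iterates converge locally uniformly in $(\bm x,\bm y)$, so this solution is continuous on $\overline\D$ and holomorphic on $\D$.
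Extend it to all $t>0$ by the linear equation \eqref{eq:ode}, and set $V=v(1)\ne0$.
Multiplying $(\bm x,\bm y)$ by $\sqrt\lambda$ replaces $(A,B)$ by $(\lambda A,B/\lambda)$, and hence $v(t)$ by $v(\lambda t)$.
So $V(\sqrt\lambda\,\bm x,\sqrt\lambda\,\bm y)=v(\lambda)$.

(b) Let $\alpha=\min_{\sigma\ne\id}\re a_\sigma>0$ and $t_1=2k\|L\|/\alpha$.
The solutions in question form a vector space that contains the solution from (a).
If its dimension exceeded one, it would contain some $v\ne0$ with $v_{\id}(t_1)=0$.
The quantity $Q=\sum_{\sigma\ne\id}|v_\sigma|^2-|v_{\id}|^2$ is then positive at $t_1$, and for $t\ge t_1$,
\begin{equation*}
Q'\ge\alpha\bigl(Q+|v|^2\bigr)-\frac{2k\|L\|}{t}|v|^2\ge\alpha Q .
\end{equation*}
Thus $|v|^2\ge Q$ grows exponentially, a contradiction.
\eop

We apply Lemma~2 to $v(\bm z)=\e^{|\bm z|^2}u(\bm z)$, in the coordinates $\bm z=\sqrt t\,\bm\xi$ with $|\bm\xi|=1$.
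The map $H\mapsto\e^{\im\phi}H$ preserves the ensemble and the eigenvectors, so $v(\e^{\im\phi}\bm z)=v(\bm z)$.
Therefore $t\partial_tv=\sum_iz_i\partial_{z_i}v$.
Multiplying Eq.~\eqref{eq:KZ} by $z_i$ and summing over $i$ now gives Eq.~\eqref{eq:ode} at $(\bm x,\bm y)=(\bm\xi,\bar{\bm\xi})$, in the sense of distributions.
The inverse fundamental matrix times $v$ has zero $t$ derivative.
So, after a change on a null set, $v$ is a classical solution on almost every ray.

Schur's inequality $|\bm z|^2\le\Tr H^\dagger H$ and Eq.~\eqref{eq:bound} give, for $0<\epsilon<1$,
\begin{multline*}
\int|\Delta|^{\beta+4}\,|v_\sigma|\,\e^{-\epsilon|\bm z|^2}\,\dd\bm z\\
\le\E\Bigl[(2\|H\|)^{2N(N-1)}\e^{(1-\epsilon)\Tr H^\dagger H}\Bigr]<\infty .
\end{multline*}
By Fubini's theorem, with $\epsilon=1/2,1/3,\ldots$, Lemma~2(b) applies on almost every ray.
Hence
\begin{equation}
v(\bm z)=c(\bm z)\,V(\bm z,\bar{\bm z}),
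\end{equation}
where $c$ is locally integrable and constant along rays.

As $\lambda\to\infty$, Eq.~\eqref{eq:V} shows that $v(\lambda\bm z)\to c(\bm z)e_{\id}$ in $L^1_{\rm loc}(\Omega)$.
This has two consequences.
First, $c$ is real, because $\sum_\sigma v_\sigma=\e^{|\bm z|^2}\rho/|\Delta|^\beta$ is real.
Second, the $\sigma=\id$ equation of Lemma~1,
\begin{equation*}
\partial_{z_i}v_{\id}=k\sum_{j\ne i}v_{s_{ij}}/z_{ij},
\end{equation*}
is scale invariant and passes to the limit, where it reads $\partial_{z_i}c=0$.
A real function with this property is constant on the connected set $\Omega$.
With $U=\e^{-\bm x\cdot\bm y}V$, we have shown that, almost everywhere,
\begin{equation}
u_\sigma(\bm z)=c\,U_\sigma(\bm z,\bar{\bm z}),
\label{eq:uU}
\end{equation}
and $c\ne0$ because $\rho$ is a probability density.

\emph{Passage to the Calogero model.---}
By Lemma~1 and Eq.~\eqref{eq:uU}, $U$ satisfies the KZ system at all points $(\bm z,\bar{\bm z})$.
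A holomorphic function on the connected set $\D$ that vanishes at these points is zero.
So $U$ satisfies the system throughout $\D$.
The same holds at real $\bm x,\bm p\in\Omega$.
Indeed, $(\bm x,-\im\bm p+\epsilon\bm x_0)\in\D$ for real $\bm x$ near a real $\bm x_0\in\Omega$, and as $\epsilon\downarrow0$ both $U$ and the right side of Eq.~\eqref{eq:KZ} converge locally uniformly.

Now let $U$ be any solution of Eq.~\eqref{eq:KZ}, at any coupling $k$.
Put $\Phi=\sum_\sigma U_\sigma$, $\Phi_i=\sum_\sigma y_{\sigma(i)}U_\sigma$, and $\omega_i=\sum_{j\ne i}x_{ij}^{-1}$.
Sum Eq.~\eqref{eq:KZ} over $\sigma$; then sum it over $\sigma$ and $i$ with the weight $y_{\sigma(i)}$.
The two results are
\begin{align*}
(\partial_{x_i}-k\omega_i)\Phi&=-\Phi_i,\\
\sum_i(\partial_{x_i}+k\omega_i)\Phi_i&=-\Bigl(\sum_iy_i^2\Bigr)\Phi .
\end{align*}
The three-body terms in $\sum_i\omega_i^2$ cancel, so $\sum_i\omega_i^2=-\sum_i\partial_{x_i}\omega_i=2\sum_{i<j}x_{ij}^{-2}$.
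Consequently $\mathcal H_k=-\sum_i(\partial_{x_i}+k\omega_i)(\partial_{x_i}-k\omega_i)$, and
\begin{equation}
\mathcal H_k\Phi=\Bigl(\sum_ip_i^2\Bigr)\Phi .
\label{eq:eigen}
\end{equation}

Write $U^{(k)}$ for the solutions constructed above, $k=1/2,1$.
The vector $(\sgn\sigma)\,U^{(1)}_\sigma$ solves the KZ system at coupling $-1$, and $\mathcal H_{-1}=\mathcal H_2$.
By Eqs.~\eqref{eq:V} and \eqref{eq:eigen}, the functions
\begin{equation}
\begin{gathered}
\Psi_{1/2}=\sum_\sigma U^{(1/2)}_\sigma,\qquad
\Psi_1=\sum_\sigma U^{(1)}_\sigma,\\
\Psi_2=\sum_\sigma(\sgn\sigma)\,U^{(1)}_\sigma
\end{gathered}
\label{eq:Psi}
\end{equation}
have all the properties in part (i), apart from uniqueness.
Equations~\eqref{eq:split} and \eqref{eq:uU} give part (ii) for classes $\AId$ and A.

\emph{Self-dual matrices from Ginibre matrices.---}
After reordering the basis, a matrix in class $\AIId$ is
\begin{equation*}
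H=\begin{pmatrix}T&F\\F'&T^{\mathrm T}\end{pmatrix},
\qquad F^{\mathrm T}=-F,\quad F'^{\mathrm T}=-F',
\end{equation*}
and its free entries are independent standard complex Gaussians.
Call the basis vectors $e_l,e_{N+l}$ the $l$th pair.
The unitary symplectic group preserves the ensemble and is transitive on spheres.
For $j=1,\ldots,N-1$ in turn, take the $2(N-j)$ entries of column $j$ that lie in pairs $j+1,\ldots,N$.
Conjugate $H$ by a unitary symplectic transformation of those pairs that sends this vector to $b_je_{j+1}$, $b_j>0$.
Earlier columns vanish on these pairs and are unaffected.
The transformation depends only on the chosen vector, so the remaining free entries are still independent standard Gaussians.

At the end, $F'$ vanishes below the diagonal, so $F'=0$ and the spectrum of $H$ is that of $T$, doubled.
The matrix $T$ is upper Hessenberg with independent entries.
They are standard Gaussians on and above the diagonal, and $T_{j+1,j}=b_j$, where $b_j^2$ has the Gamma law of shape $2(N-j)$.
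The same procedure in class A, with unitary transformations fixing $e_1$, gives the same model with shape $N-j$.
The ratio of the two densities is proportional to $\prod_jb_j^{2(N-j)}$.
This product equals $\mathcal K(T,e_1)$, where
\begin{equation*}
\mathcal K(T,\eta)=\bigl|\det(\eta,T\eta,\ldots,T^{N-1}\eta)\bigr|^2,
\end{equation*}
because the matrix inside is triangular when $\eta=e_1$.
Undoing the reduction in class A, we obtain $\E^{\AIId}[f(\bm z)]\propto\E^{\mathrm A}[f(\bm z)\mathcal K(H,e_1)]$ for every bounded measurable $f$.

Class A is invariant under transposition and unitary conjugation, and $\mathcal K$ is homogeneous in $\eta$.
At the cost of a constant, we may therefore replace $\mathcal K(H,e_1)$ by $\mathcal K(H^{\mathrm T},\eta)$, with $\eta$ an independent standard complex Gaussian vector.
Multiply the matrix in $\mathcal K$ by $S^{\mathrm T}$.
Its entries become $z_i^{\,j-1}r_i^{\mathrm T}\eta$, so
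\begin{equation*}
\mathcal K(H^{\mathrm T},\eta)=|\Delta(\bm z)|^2\,\frac{\prod_i|r_i^{\mathrm T}\eta|^2}{\det G}.
\end{equation*}
By Wick's theorem, the mean of the numerator over $\eta$ is the permanent of $G$.
Since $\per G/\det G=\sum_\sigma(\sgn\sigma)m_\sigma$,
\begin{equation}
\begin{split}
\rho^{\AIId}&\propto|\Delta|^2\rho^{\mathrm A}\;\E^{\mathrm A}\Bigl[\frac{\per G}{\det G}\Bigm|\bm z\Bigr]\\
&=|\Delta|^4\sum_\sigma(\sgn\sigma)\,u^{\mathrm A}_\sigma .
\end{split}
\label{eq:per}
\end{equation}
By Eqs.~\eqref{eq:uU} and \eqref{eq:Psi}, this is part (ii) for class $\AIId$.

\emph{Uniqueness of the scattering state.---}
Let $\Psi$ and $\tilde\Psi$ both satisfy Eq.~\eqref{eq:def}, and put $h=\e^{\bm x\cdot\bm y}(\Psi-\tilde\Psi)$.
Fix a real $\bm y\in\Omega$, and take $\bm x=s\bm y+\im\bm\theta$ with $s>0$ and $\bm\theta\in\R^N$.
These points lie in $\D$ by Eq.~\eqref{eq:slice}, and $d(\bm x)\ge s\,d(\bm y)$.
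On them, the eigenvalue equation is a heat equation in the time $-s$:
\begin{equation}
-2\partial_sh=\sum_i\partial_{\theta_i}^2h+\sum_{i<j}\frac{2k(k-1)}{x_{ij}^2}\,h .
\end{equation}
Let $\mu(s)$ be the supremum of $|h|$ over $[s,\infty)\times\R^N$.
By Eq.~\eqref{eq:def}, it is finite for large $s$ and tends to zero.
Bounded solutions obey Duhamel's formula, and the heat kernel does not increase the supremum norm.
For large $s$ and $s'>s$, this gives
\begin{equation*}
\mu(s)\le\mu(s')+\mu(s)\int_s^{\infty}\frac{C\,\dd t}{t^2\,d(\bm y)^2}.
\end{equation*}
Letting $s'\to\infty$ shows that $\mu(s)=0$ for large $s$.
So $h(\cdot,\bm y)$ vanishes on $s\bm y+\im\R^N$, and hence on the whole convex set $\{\bm x:(\bm x,\bm y)\in\D\}$.
In particular, $h$ vanishes at all real points of $\D$.
These form a nonempty open subset of $\R^{2N}$, so $h=0$ on $\D$.
This completes the proof of the theorem.
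\eop

\emph{Summary and outlook.---}
We have derived the three Gaussian densities, together with the scattering states that describe them, from one integration by parts and one ordinary differential equation.
Ginibre's formula was not an input: it follows because uniqueness forces $\Psi_1=\e^{\im\bm p\cdot\bm x}$.

The individual pieces also describe eigenvectors.
By cofactor expansion, the Chalker--Mehlig overlap~\cite{Chalker1998} $O_{ij}=G_{ji}(G^{-1})_{ij}$ equals $\sum_{\sigma:\sigma(i)=j}m_\sigma$.
In classes $\AId$ and A, Eq.~\eqref{eq:uU} therefore gives
\begin{equation}
\E[O_{ij}\mid\bm z]=\frac{\sum_{\sigma:\sigma(i)=j}V_\sigma(\bm z,\bar{\bm z})}{\sum_\sigma V_\sigma(\bm z,\bar{\bm z})}.
\end{equation}
It would be interesting to take the large-$N$ limit of this formula, and to find similar splittings in other non-Hermitian symmetry classes.

\onecolumngrid
\begin{center}
\textbf{End Matter}
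\end{center}
\twocolumngrid

\section*{Appendix A: Two eigenvalues}
For $N=2$, put $a=x_{12}y_{12}$ and $s=s_{12}$.
The domain $\D$ is given by $\re a>0$, and $V$ depends on $a$ alone.
Equation~\eqref{eq:ode} becomes $V_{\id}'=kV_s/a$ and $V_s'=V_s+kV_{\id}/a$.
By the recurrences for the modified Bessel function $K_\nu$, the solution that tends to $e_{\id}$ is
\begin{equation*}
V_{\id}\pm V_s=\sqrt{a/\pi}\;\e^{a/2}K_{k\mp1/2}(a/2).
\end{equation*}
On the eigenvalues, $a=|z_{12}|^2$.
For $k=1/2$, the upper sign gives
\begin{equation*}
\rho^{\AId}\propto a\,\e^{-|\bm z|^2+a/2}K_0(a/2).
\end{equation*}
For $k=1$, the two signs give $1$ and $1+2/a$, so that
\begin{equation*}
\rho^{\mathrm A}\propto a\,\e^{-|\bm z|^2},
\qquad
\rho^{\AIId}\propto a(a+2)\,\e^{-|\bm z|^2}.
\end{equation*}
These agree with the known $N=2$ results~\cite{Hamazaki2020,XCR}.

\section*{Appendix B: Other descriptions of the scattering states}
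\emph{Higher integrals.}
Each Calogero integral $I_\ell$ commutes with $\mathcal H_k$.
It equals $\sum_i(-\im\partial_{x_i})^\ell$ plus terms whose coefficients are polynomials in the $x_{ij}^{-1}$ without constant term~\cite{Olshanetsky1983}.
Hence $(I_\ell-\sum_ip_i^\ell)\Psi_k$ solves the eigenvalue equation in Eq.~\eqref{eq:def}.
Let $h$ be its product with $\e^{\bm x\cdot\bm y}$.
For real $\bm y\in\Omega$ and large $s$, the unit polydisc around $\bm x=s\bm y+\im\bm\theta$ lies in the fiber of $\D$.
Equation~\eqref{eq:free} and Cauchy's estimates then give $h\to0$ as $s\to\infty$, uniformly in $\bm\theta$, and the uniqueness argument yields $h=0$.
So $\Psi_k$ is a joint eigenfunction of all the integrals, as it is in Ref.~\cite{XCR}.

\emph{The Baker--Akhiezer function.}
Reference~\cite{XCR} writes the $k=2$ Baker--Akhiezer function~\cite{Chalykh1990} as $\e^{\im\bm p\cdot\bm x}$ times a polynomial in the $(x_{ij}p_{ij})^{-1}$ with constant term $1$.
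An eigenfunction of this form satisfies Eq.~\eqref{eq:def}, so it equals the alternating sum in Eq.~\eqref{eq:Psi}.

\emph{The orbital integral.}
In class $\AId$, write $H=SZS^{-1}$ with $Z=\operatorname{diag}(\bm z)$ and $S\in\mathrm{SO}(N,\C)$.
By Eq.~\eqref{eq:pert}, $\dd H$ is proportional to $|\Delta|^2\dd\bm z\,\dd S$, with $\dd S$ the Haar measure.
Also $\Tr H^\dagger H=\Tr(\bar ZGZG^{-1})$.
Comparison with Eq.~\eqref{eq:main} gives
\begin{equation*}
\Psi_{1/2}(\bm z,\im\bar{\bm z})\propto|\Delta(\bm z)|\int_{\mathrm{SO}(N,\C)}\e^{-\Tr(\bar ZGZG^{-1})}\,\dd S .
\end{equation*}
The integrand depends only on $G=S^\dagger S$, so this is the orbital integral of Ref.~\cite{XCR} at $\bm x=\bm z$, $\bm p=\im\bar{\bm z}$.

\end{document}
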